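\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Monotonicity of the \(\chi^2\) Distance to the Normal Distribution for Sums of Nearly Normal Independent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent random variables with zero mean and unit variance, each within \(\chi^2\) distance \(1/2\) of the standard normal distribution. We prove that their normalized sums satisfy the Artstein--Ball--Barthe--Naor inequality with \(\log(1+\chi^2)\) in place of relative entropy. For identically distributed summands the \(\chi^2\) distance is therefore monotone in the number of terms. The constant \(1/2\) cannot be replaced by \(0.9\). With a smaller constant, independent of the dimension, the result holds for random vectors. We also prove that for independent copies of a standardized real variable \(X\) at finite \(\chi^2\) distance, the distance of the \(n\)-th normalized sum divided by \(n\) is a completely monotone sequence if and only if \(\E e^{tX}\le e^{t^2}\) for all real \(t\).
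\end{abstract}

\section{Introduction}

Let \(X_1,X_2,\ldots\) be independent random variables that are \emph{standardized}, meaning that \(\E X_j=0\) and \(\E X_j^2=1\). Put
\[
S_n=\sigma_1X_1+\cdots+\sigma_nX_n,\qquad \sigma_j>0,\quad \sigma_1^2+\cdots+\sigma_n^2=1,
\]
and for \(n\ge2\) denote by
\[
S_{n;k}=\frac{S_n-\sigma_kX_k}{\sqrt{1-\sigma_k^2}}
\]
the normalized sum without its \(k\)-th term. Whenever the summands are said to be identically distributed, we take \(\sigma_j=1/\sqrt n\). We measure the deviation of a variable \(Y\) with density \(p\) from the standard normal density \(\varphi\) by
\[
\chi^2(Y,\N)=\int\frac{p(x)^2}{\varphi(x)}\,dx-1,
\]
with the value \(+\infty\) if there is no density. The quantity \(\log(1+\chi^2(Y,\N))\) is the R\'enyi divergence of order two.

Rates of convergence in this distance were obtained for special classes of summands by \cite{fomin} and \cite{dm}. For identically distributed summands, \cite{bcg} showed that \(\chi^2(S_n,\N)\to0\) exactly when this distance is finite for some \(n\) and
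\begin{equation}\label{subg}
\E e^{tX_1}<e^{t^2}\quad\text{for all real }t\ne0.
\end{equation}
They also found its expansion in powers of \(1/n\). The next result identifies a fixed neighborhood of the normal distribution on which the convergence is uniform.

\begin{thm}[\citealp{zach}]\label{thm_zach}
Let \(n\ge2\) and \(\sigma_j=1/\sqrt n\). If the average of the distances \(\chi^2(X_j,\N)\), \(1\le j\le n\), is at most \(0.82\), then \(\chi^2(S_n,\N)\le C/n\). If the summands are symmetric and the average is at most \(1.69\), then \(\chi^2(S_n,\N)\le C/n^2\). Here \(C\) is an absolute constant.
\end{thm}

\cite{lll} have since weakened these assumptions and obtained asymptotic expansions. The proof of Theorem \ref{thm_zach} rests on the recurrence
\[
\chi^2(S_n,\N)\le\sum_{k=1}^n\frac{\sigma_k^4}{1-\sigma_k^2}\chi^2(X_k,\N)+\sum_{k=1}^n\sigma_k^2\,C(\sigma_k^2)\,\chi^2(X_k,\N)\,\chi^2(S_{n;k},\N),
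\]
where \(C(\cdot)\) is an explicit function. The same variables \(S_{n;k}\) appear in the inequality of \cite{abbn} for the relative entropy \(D\) with respect to the normal distribution,
\begin{equation}\label{abbn}
D(S_n)\le\sum_{k=1}^n\frac{1-\sigma_k^2}{n-1}\,D(S_{n;k}).
\end{equation}
Because of its first sum, the recurrence does not say that \(S_n\) is closer to normal than the shorter sums are. In general this is false, since \(\chi^2(S_n,\N)\) can grow exponentially. This suggests the following question. \emph{Does the \(\chi^2\) distance obey \eqref{abbn} throughout a fixed \(\chi^2\) neighborhood of the normal distribution?} Our main result says that it does.

\begin{thm}\label{thm_main}
Let \(X_1,\ldots,X_n\), \(n\ge2\), be independent standardized random variables. Suppose that \(\chi^2(X_j,\N)\le1/2\) for all \(j\) or, more generally, that \(\chi^2(S_{n;k},\N)\le1/2\) for all \(k\). Then
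\begin{equation}\label{main}
\log\bigl(1+\chi^2(S_n,\N)\bigr)\le\sum_{k=1}^n\frac{1-\sigma_k^2}{n-1}\log\bigl(1+\chi^2(S_{n;k},\N)\bigr),
\end{equation}
with equality only if all \(X_j\) are normal. If all \(X_j\) are symmetric, then \(1/2\) can be replaced by \(5/4\).
\end{thm}

The weights in \eqref{main} add up to one, so by convexity the same inequality holds for \(\chi^2\) itself. By Theorem \ref{thm_zach}, the assumption on \(S_{n;k}\) is also satisfied when \(\sigma_j=1/\sqrt n\), the average of the distances \(\chi^2(X_j,\N)\) is at most \(a<0.82\), and \(n\ge n_0(a)\).

\begin{cor}\label{cor_iid}
Let \(X_j\) be independent, identically distributed, standardized and not normal. If \(\chi^2(S_m,\N)\le1/2\) for some \(m\ge1\), then
\[
\chi^2(S_m,\N)>\chi^2(S_{m+1},\N)>\chi^2(S_{m+2},\N)>\cdots.
\]
For symmetric summands it is enough that \(\chi^2(S_m,\N)\le5/4\).
\end{cor}

For instance, the standardized uniform distribution is at distance \(0.3285\ldots\) from the normal one \citep[Example 2.11]{zach}, so for uniform summands the distance decreases from the first step on.

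We have not determined the optimal constants in these statements. Example \ref{exm_fail} shows that \(1/2\) cannot be replaced by \(0.9\), nor \(5/4\) by \(1.95\). In both of its cases \(\chi^2(S_n,\N)\) first increases and then tends to zero.

The closest earlier inequality known to us is \(1+\chi^2(S_n,\N)\le\prod_j(1+\chi^2(X_j,\N))\), which needs no smallness assumption \citep[Proposition 9.1]{bcg}. When all \(\chi^2(X_j,\N)\le1/2\), our proof allows its \(j\)-th factor to be raised to the power \(\sigma_j^2\). Asymptotic expansions give monotonicity only from an unspecified index that depends on the distribution; see \cite{bm} for results of this kind on R\'enyi entropies.

Behind Theorem \ref{thm_main} lies a property of the sequence \(\chi^2(S_n,\N)\) that does not require the distance to be small. Recall that a sequence \(c_1,c_2,\ldots\) is \emph{completely monotone} if \(\sum_{j=0}^k(-1)^j\binom kjc_{n+j}\ge0\) for all \(n\ge1\) and \(k\ge0\).

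\begin{thm}\label{thm_cm}
Let \(X_j\) be independent, identically distributed, standardized random variables with \(\chi^2(X_1,\N)<\infty\). The sequence \(\chi^2(S_n,\N)/n\) is completely monotone if and only if
\begin{equation}\label{weak}
\E e^{tX_1}\le e^{t^2}\quad\text{for all real }t.
\end{equation}
In that case there is an integrable function \(w\ge0\) such that
\[
\chi^2(S_n,\N)=n\int_0^1t^{n-1}w(t)\,dt\qquad\text{for all }n\ge1.
\]
\end{thm}

Under these conditions \(\chi^2(S_n,\N)/n\) is thus non-increasing and log-convex, and \(\chi^2(S_{m+n},\N)\le\chi^2(S_m,\N)+\chi^2(S_n,\N)\).

Our last result concerns random vectors. A vector in \(\mathbb R^d\) is standardized if it has zero mean and identity covariance matrix, and \(\N\) then stands for the standard normal distribution on \(\mathbb R^d\).

\begin{thm}\label{thm_vec}
Let \(0\le\gamma<1\) and \(\rho_\gamma=\bigl((1-\gamma)/8\bigr)^{10}\). Let \(X_1,\ldots,X_n\), \(n\ge2\), be independent standardized random vectors in \(\mathbb R^d\). Suppose that \(\chi^2(X_j,\N)\le\rho_\gamma\) for all \(j\) or, more generally, that \(\chi^2(S_{n;k},\N)\le\rho_\gamma\) for all \(k\). Then
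\[
\log\bigl(1+\chi^2(S_n,\N)\bigr)\le\sum_{k=1}^n\frac{1-\sigma_k^2}{n-1}\log\Bigl(1+(1-\sigma_k^2)^\gamma\chi^2(S_{n;k},\N)\Bigr).
\]
In particular, for identically distributed summands with \(\chi^2(S_m,\N)\le\rho_\gamma\), the sequence \(n^\gamma\chi^2(S_n,\N)\) is non-increasing for \(n\ge m\).
\end{thm}

The choice \(\gamma=0\) gives \eqref{main} in every dimension. We made no attempt to optimize \(\rho_\gamma\). The range of \(\gamma\) is optimal, since for \(\gamma=1\) no positive constant works (Example \ref{exm_gamma}).

All three theorems are proved by letting the number of summands vary continuously. As in \cite{lll}, we use the Bargmann transform to write the \(\chi^2\) distance as an integral over the complex plane. For \(n\) copies of a variable \(Y\) this gives
\[
1+\chi^2(S_n,\N)=n\int_{\mathbb C}Q_Y(z)^n\,d\nu(z)
\]
with a function \(Q_Y\ge0\) independent of \(n\), and the right side makes sense for real \(n\). H\"older's inequality reduces \eqref{main} to showing that, over real \(n\ge1\), this expression is largest at \(n=1\). An estimate for the level sets of \(Q_Y\), found by \cite{nt} in time-frequency analysis, yields Theorem \ref{thm_cm}. The resulting log-convexity reduces the problem to a single comparison: passing from one summand to two should multiply the distance by at most \(2/e\). We verify this with Hermite coefficients and Cauchy's inequality, in the spirit of \cite{fomin} and \cite{zach}. For vectors we use a different argument, based on the hypercontractivity inequality of \cite{janson} for entire functions.

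\section{Proofs}

\subsection{Sums with a real number of terms}

In this subsection the dimension \(d\) is arbitrary. Let \(\nu\) be the Lebesgue measure on \(\mathbb C^d\) divided by \(\pi^d\), and let \(Z\) be a random vector with distribution \(e^{-|z|^2}d\nu(z)\). For an entire function \(F\) put \(\|F\|^2=\E|F(Z)|^2\). The monomials \(z^k/\sqrt{k!}\), where \(k\) is a multi-index, are orthonormal for this norm.

Let \(Y\) be a random vector whose Laplace transform is finite everywhere. By Cauchy's inequality this is so whenever \(\chi^2(Y,\N)<\infty\). Writing \(z\cdot y=\sum z_iy_i\), define
\[
F_Y(z)=\E e^{z\cdot Y-z\cdot z/2}=\sum_k\frac{\E H_k(Y)}{k!}z^k,\qquad Q_Y(z)=|F_Y(z)|^2e^{-|z|^2},
\]
where \(H_k\) are the Hermite polynomials. If \(Y\) is standardized, then \(F_Y-1\) has no terms of degree less than three. The following lemma is a form of the isometry of \cite{bargmann}; see also \citet[Lemmas 1 and 2]{lll}.

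\begin{lem}\label{lem_barg}
If the Laplace transform of \(Y\) is finite everywhere, then \(1+\chi^2(Y,\N)=\|F_Y\|^2=\int Q_Y\,d\nu\), where infinite values are allowed.
\end{lem}

\begin{proof}
We have \(\|F_Y\|^2=\sum_k(\E H_k(Y))^2/k!\). If \(\chi^2(Y,\N)\) is finite, the claim is Parseval's identity. If the series is finite, there is \(u\in L^2(\varphi)\) with \(\int uH_k\varphi=\E H_k(Y)\) for all \(k\). Then \(\int e^{z\cdot x-z\cdot z/2}u(x)\varphi(x)\,dx=F_Y(z)\). By uniqueness of the Fourier transform \(u\varphi\) is the density of \(Y\), so \(\chi^2(Y,\N)\) is finite.
\end{proof}

For real \(\tau\ge1\) define
\[
\Psi_Y(\tau)=\tau^d\int Q_Y^\tau\,d\nu-1=\E\bigl|F_Y(Z/\sqrt\tau)\bigr|^{2\tau}-1.
\]
By independence,
\begin{equation}\label{prod}
Q_{S_n}(z)=\prod_{j=1}^nQ_{X_j}(\sigma_jz).
\end{equation}
Hence, if \(Y^{(N)}\) denotes the normalized sum of \(N\) independent copies of \(Y\), then
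\begin{equation}\label{scale}
\Psi_{Y^{(N)}}(\tau)=\Psi_Y(N\tau),\qquad \chi^2(Y^{(N)},\N)=\Psi_Y(N).
\end{equation}

\begin{lem}\label{lem_holder}
Let \(X_1,\ldots,X_n\), \(n\ge2\), be independent and have everywhere finite Laplace transforms. Then
\begin{align}
1+\chi^2(S_n,\N)&\le\prod_{j=1}^n\bigl(1+\Psi_{X_j}(\sigma_j^{-2})\bigr)^{\sigma_j^2},\label{hold1}\\
1+\chi^2(S_n,\N)&\le\prod_{k=1}^n\Bigl(1+\Psi_{S_{n;k}}\bigl((1-\sigma_k^2)^{-1}\bigr)\Bigr)^{\frac{1-\sigma_k^2}{n-1}}.\label{hold2}
\end{align}
\end{lem}

\begin{proof}
Let \(\mathcal A\) be a family of non-empty subsets of \(\{1,\ldots,n\}\) covering each index exactly \(r\) times. For \(A\in\mathcal A\) put \(\sigma_A^2=\sum_{j\in A}\sigma_j^2\) and \(S_A=\sigma_A^{-1}\sum_{j\in A}\sigma_jX_j\). By \eqref{prod},
\[
Q_{S_n}(z)=\prod_{A\in\mathcal A}\Bigl(Q_{S_A}(\sigma_Az)^{1/\sigma_A^2}\Bigr)^{\sigma_A^2/r}.
\]
The outer exponents add up to one, and
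\[
\int Q_{S_A}(\sigma_Az)^{1/\sigma_A^2}\,d\nu(z)=1+\Psi_{S_A}(\sigma_A^{-2}).
\]
Apply H\"older's inequality and Lemma \ref{lem_barg}. The family of one-element sets gives \eqref{hold1}, and the family of their complements gives \eqref{hold2}.
\end{proof}

\subsection{Complete monotonicity}

In this subsection and the next, \(d=1\). We need the following result, which is Lemma 3.2 together with Proposition 3.3 of the cited paper, after rescaling the variable by \(\sqrt\pi\).

\begin{thm}[\citealp{nt}]\label{thm_nt}
Let \(F\) be entire on \(\mathbb C\) with \(0<\|F\|<\infty\), and let \(Q(z)=|F(z)|^2e^{-|z|^2}\). The function \(\mu(t)=\nu\{Q>t\}\) is absolutely continuous on compact subintervals of \((0,\max Q]\), and
\[
-\mu'(t)\ge1/t\quad\text{for almost all }t\in(0,\max Q).
\]
\end{thm}

\begin{prop}\label{prop_rep}
Let \(Y\) be a real random variable with \(\chi^2(Y,\N)<\infty\). If \(\E e^{xY}\le e^{x^2}\) for all real \(x\), then there is an integrable function \(w\ge0\) such that
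\begin{equation}\label{rep}
\frac{\Psi_Y(\tau)}{\tau}=\int_0^1t^{\tau-1}w(t)\,dt\qquad\text{for all real }\tau\ge1.
\end{equation}
Otherwise \(\Psi_Y(\tau)/\tau\to\infty\) as \(\tau\to\infty\).
\end{prop}

\begin{proof}
For \(z=x+iy\) we have
\[
Q_Y(z)=\bigl|\E e^{zY}\bigr|^2e^{-2x^2}\le\bigl(e^{-x^2}\E e^{xY}\bigr)^2=Q_Y(x),
\]
and \(Q_Y(0)=1\). Thus the condition on the Laplace transform is equivalent to \(\max Q_Y=1\). If it holds, apply Theorem \ref{thm_nt} to \(F_Y\). Since \(\mu(1)=0\), Tonelli's theorem gives
\[
\int Q_Y^\tau\,d\nu=\int_0^1\tau s^{\tau-1}\mu(s)\,ds=\int_0^1t^\tau\bigl(-\mu'(t)\bigr)\,dt.
\]
Subtracting \(1/\tau=\int_0^1t^{\tau-1}dt\), we obtain \eqref{rep} with \(w(t)=-t\mu'(t)-1\ge0\). The integral of \(w\) is \(\Psi_Y(1)<\infty\).

If the condition fails, then \(Q_Y\ge q>1\) on some disk \(U\), and \(\Psi_Y(\tau)/\tau\ge\nu(U)q^\tau-1\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cm}]
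By \eqref{scale}, the sequence in question is \(c_n=\Psi_{X_1}(n)/n\). Under \eqref{weak}, formula \eqref{rep} is the stated representation, and
\[
\sum_{j=0}^k(-1)^j\binom kjc_{n+j}=\int_0^1t^{n-1}(1-t)^kw(t)\,dt\ge0.
\]
If \eqref{weak} fails, then \(c_n\to\infty\), whereas a completely monotone sequence is non-increasing.
\end{proof}

\subsection{Doubling the number of summands}

Let \(Y\) be standardized with \(\chi^2(Y,\N)<\infty\), and put
\[
a_k=\frac{\E H_k(Y)}{\sqrt{k!}},\qquad b_m=\frac{\E H_m(Y^{(2)})}{\sqrt{m!}},\qquad B(m,k)=\binom mk2^{-m}.
\]
Let \(K=\{3,4,5,\ldots\}\) in the general case and \(K=\{4,6,8,\ldots\}\) in the symmetric case. Then \(a_0=b_0=1\), and all other coefficients with index outside \(K\) vanish. Comparing coefficients in \(F_{Y^{(2)}}(z)=F_Y(z/\sqrt2)^2\), we find
\begin{equation}\label{bm}
b_m=2^{1-m/2}a_m+\sum_{\substack{k,l\in K\\k+l=m}}\sqrt{B(m,k)}\,a_ka_l\qquad(m\in K).
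\end{equation}

\begin{lem}\label{lem_double}
Let \(Y\) be a standardized real random variable. Suppose that \(\chi^2(Y,\N)\le1/2\), or that \(Y\) is symmetric and \(\chi^2(Y,\N)\le5/4\). Then
\[
\chi^2(Y^{(2)},\N)\le0.73\,\chi^2(Y,\N).
\]
\end{lem}

\begin{proof}
Put \(\theta=0.73\). Let \((\rho,\alpha)=(1/2,\,1/5)\) in the general case and \((\rho,\alpha)=(5/4,\,1/16)\) in the symmetric case. For \(k,l,m\in K\) define
\begin{equation}\label{weights}
\begin{gathered}
\alpha_k=\max\{2^{2-k},\alpha\},\qquad \beta_{kl}=\frac1\rho\Bigl(\theta-\frac{\alpha_k+\alpha_l}2\Bigr),\\
M_m=\frac{2^{2-m}}{\alpha_m}+\sum_{\substack{k,l\in K\\k+l=m}}\frac{B(m,k)}{\beta_{kl}}.
\end{gathered}
\end{equation}
Since \(\alpha_k\le1/2<\theta\), all \(\beta_{kl}\) are positive. In Appendix \ref{app_M} we check that \(M_m\le1\) for every \(m\in K\). Cauchy's inequality applied to \eqref{bm} therefore gives
\[
b_m^2\le\alpha_ma_m^2+\sum_{\substack{k,l\in K\\k+l=m}}\beta_{kl}a_k^2a_l^2.
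\]
Let \(c=\sum_{k\in K}a_k^2=\chi^2(Y,\N)\) and \(L=\sum_{k\in K}\alpha_ka_k^2\), so that \(c\le\rho\) and \(L\le\theta c\). Summation over \(m\) yields
\[
\chi^2(Y^{(2)},\N)\le L+\frac c\rho(\theta c-L)\le L+(\theta c-L)=\theta c.\qedhere
\]
\end{proof}

The value \(0.73\) matters only because it is less than \(2/e=0.7357\ldots\)

\begin{prop}\label{prop_mono}
Under the assumptions of Lemma \ref{lem_double},
\[
\Psi_Y(\tau)\le\chi^2(Y,\N)\qquad\text{for all real }\tau\ge1.
\]
The inequality is strict if \(\tau>1\) and \(Y\) is not normal.
\end{prop}

\begin{proof}
Write \(c=\chi^2(Y,\N)\). By induction, every \(Y^{(2^j)}\) satisfies the assumptions of Lemma \ref{lem_double}, and \(\Psi_Y(2^j)\le0.73^jc\). This excludes the second alternative of Proposition \ref{prop_rep}, so \eqref{rep} holds. For \(1\le\tau\le2\), H\"older's inequality gives
\[
\frac{\Psi_Y(\tau)}\tau\le\Bigl(\int_0^1w(t)\,dt\Bigr)^{2-\tau}\Bigl(\int_0^1tw(t)\,dt\Bigr)^{\tau-1}.
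\]
The first integral equals \(c\), and the second equals \(\Psi_Y(2)/2\le c/e\). Hence
\[
\Psi_Y(\tau)\le\tau e^{1-\tau}c\qquad(1\le\tau\le2).
\]
Any \(\tau>1\) can be written as \(2^js\) with an integer \(j\ge0\) and \(1<s\le2\). Applying the last estimate to \(Y^{(2^j)}\) and using \eqref{scale}, we get \(\Psi_Y(\tau)\le se^{1-s}\,0.73^jc\). It remains to note that \(se^{1-s}<1\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main} and Corollary \ref{cor_iid}]
Let \(\rho=1/2\), or \(\rho=5/4\) in the symmetric case. If \(\chi^2(X_j,\N)\le\rho\) for all \(j\), then \eqref{hold1} and Proposition \ref{prop_mono} give
\[
1+\chi^2(S_n,\N)\le\prod_{j=1}^n\bigl(1+\chi^2(X_j,\N)\bigr)^{\sigma_j^2}\le1+\rho.
\]
The same applies to each \(S_{n;k}\), so the first assumption of the theorem implies the second.

Suppose now that \(\chi^2(S_{n;k},\N)\le\rho\) for all \(k\). Up to a factor, each \(X_j\) is an independent summand of some \(S_{n;k}\), so its Laplace transform is finite everywhere. Inequality \eqref{main} follows from \eqref{hold2} and Proposition \ref{prop_mono} applied to \(Y=S_{n;k}\). Equality forces every \(S_{n;k}\) to be normal, and then every \(X_j\) is normal by Cram\'er's theorem.

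For identically distributed summands each \(S_{n;k}\) has the distribution of \(S_{n-1}\), and the corollary follows by induction on \(n\).
\end{proof}

\subsection{Random vectors}

We return to arbitrary \(d\). We use the inequality of \cite{janson}, see also \cite{carlen}: for every entire function \(g\) on \(\mathbb C^d\) and \(0<s\le1\),
\begin{equation}\label{hyper}
\Bigl(\E\bigl|g(\sqrt s\,Z)\bigr|^{2/s}\Bigr)^s\le\|g\|^2.
\end{equation}
Applied directly to \(F_Y\), it gives only \(1+\Psi_Y(\tau)\le(1+\chi^2(Y,\N))^\tau\). To profit from the absence of terms of degree one and two, we will split \(F_Y-1\) into pieces and apply \eqref{hyper} to each with a different \(s\). The next lemma supplies the weights for this splitting.

\begin{lem}\label{lem_T}
Let \(0<\varepsilon\le1/2\) and \(\tau=1+\eta\) with \(0<\eta\le1\). Put \(\delta=\eta/\tau\), \(\Lambda=(4/\varepsilon)^{8\eta}\) and \(s_k=(1-k\delta)_+\). Then for all integers \(m\ge3\),
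\[
T_m:=\sum_{k\ge1}\Lambda^ks_k^m\ge\frac1{\tau^{m-3+\varepsilon}-1}.
\]
\end{lem}

\begin{proof}
Put \(R=\sum_{k\ge1}s_k^m\) and \(\omega(v)=1-(1-v)_+^{m+1}\). Note that \(\omega(\delta)=1-\tau^{-m-1}\). The function \(\omega\) is concave on \([0,\infty)\) and vanishes at zero. Hence for \(0<x\le1\),
\[
x^{m+1}-(x-\delta)_+^{m+1}=x^{m+1}\omega(\delta/x)\le x^m\omega(\delta).
\]
Summing over the positive values \(x=s_0,s_1,\ldots\), we get \(1\le(1+R)\omega(\delta)\), that is, \(R\ge1/(\tau^{m+1}-1)\).

The numbers \(s_k^m/R\), \(k\ge1\), form a probability distribution with all masses at most \(1/R\). Its mean is therefore at least
\[
\sum_{j\ge0}(1-j/R)_+\ge\frac{1+R}2\ge\frac1{2\omega(\delta)}.
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
T_m\ge\frac1{\tau^{m+1}-1}\exp\Bigl(\frac{4\eta\log(4/\varepsilon)}{\omega(\delta)}\Bigr).
\end{equation}
On the other hand, \(\log\tau\le\eta\), and by concavity \(1-\tau^{-x}\ge x\,\omega(\delta)/(m+1)\) for \(0\le x\le m+1\). Therefore
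\[
\log\frac{\tau^{m+1}-1}{\tau^{m-3+\varepsilon}-1}=\int_{m-3+\varepsilon}^{m+1}\frac{\log\tau}{1-\tau^{-x}}\,dx\le\frac\eta{\omega(\delta)}\int_0^{4-\varepsilon}\frac{m+1}{m+1-y}\,dy.
\]
The last integral decreases in \(m\) and equals \(4\log(4/\varepsilon)\) at \(m=3\). Together with \eqref{jensen} this proves the lemma.
\end{proof}

\begin{prop}\label{prop_vec}
Let \(0\le\gamma<1\), and let \(Y\) be a standardized random vector with \(\chi^2(Y,\N)\le\rho_\gamma\). Then
\[
\Psi_Y(\tau)\le\tau^{-\gamma}\chi^2(Y,\N)\qquad\text{for all real }\tau\ge1.
\]
\end{prop}

\begin{proof}
It suffices to treat \(\tau=1+\eta\) with \(0<\eta\le1\). The general case then follows from \eqref{scale} by passing successively to \(Y^{(2)},Y^{(4)},\ldots\) Put
\[
c=\chi^2(Y,\N),\qquad\varepsilon=\frac{1-\gamma}2,\qquad r=\frac\varepsilon3,
\]
and keep the notation of Lemma \ref{lem_T}. Since \(c\le(\varepsilon/4)^{10}\le r^2(\varepsilon/4)^8\), we have
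\begin{equation}\label{small}
(c/r^2)^\eta\le1/\Lambda.
\end{equation}
Write \(h(z)=F_Y(z/\sqrt\tau)-1=\sum_{m\ge3}h_m(z)\), where \(h_m\) is a homogeneous polynomial of degree \(m\). Lemma \ref{lem_barg} and inequality \eqref{hyper} applied to \(F_Y-1\) give
\begin{equation}\label{hnorm}
\sum_{m\ge3}\tau^m\|h_m\|^2=c,\qquad\E|h(Z)|^{2\tau}\le c^\tau.
\end{equation}

We first remove the constant term from \(1+h\). Consider the \(C^2\) function
\[
\psi(\zeta)=\tau^2|\zeta|^2(1+|\zeta|)^{2\eta}-|1+\zeta|^{2\tau},\qquad\zeta\in\mathbb C.
\]
For \(v(x)=(1+x)^{2\eta}\), both \(v\) and \(xv'\) increase on \([0,\infty)\). Hence, with \(x=|\zeta|\),
\[
\Delta(x^2v)=4v+4xv'+x(xv')'\ge4v.
\]
Also \(\Delta|1+\zeta|^{2\tau}=4\tau^2|1+\zeta|^{2\eta}\le4\tau^2v\). Thus \(\psi\) is subharmonic, and so is \(\psi\circ h\) on \(\mathbb C^d\). By \eqref{hnorm}, \(\psi(h(Z))\) is integrable. As the distribution of \(Z\) is rotation invariant, \(\E\psi(h(Z))\ge\psi(0)=-1\). In other words,
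\[
\Psi_Y(\tau)\le\tau^2\,\E\bigl[|h(Z)|^2(1+|h(Z)|)^{2\eta}\bigr].
\]
Put \(V=(|h(Z)|/r)^{2\eta}\). We have \(1+|h|\le(1+r)\max\{1,|h|/r\}\) and \((1+r)^{2\eta}\le e^{2\varepsilon\eta/3}\le2^{\varepsilon\eta}\le\tau^\varepsilon\). Consequently
\begin{equation}\label{step1}
\Psi_Y(\tau)\le\tau^{2+\varepsilon}\Bigl(\|h\|^2+\E\bigl[|h(Z)|^2(V-1)_+\bigr]\Bigr).
\end{equation}

To estimate the last expectation, let \(k\) run over the finitely many positive integers with \(s_k>0\), and define
\[
g_k=\sum_{m\ge3}\frac{s_k^{m/2}}{T_m}\,h_m.
\]
By the definition of \(T_m\) and Lemma \ref{lem_T},
\begin{equation}\label{gnorm}
\sum_k\Lambda^k\|g_k\|^2=\sum_{m\ge3}\frac{\|h_m\|^2}{T_m}\le\sum_{m\ge3}(\tau^{m-3+\varepsilon}-1)\|h_m\|^2=\tau^{\varepsilon-3}c-\|h\|^2.
\end{equation}
In particular each \(g_k\) is entire. Comparing homogeneous parts shows that
\[
h(z)=\sum_k\Lambda^kg_k(\sqrt{s_k}\,z).
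\]
Where \(V>1\) we have \(\sum_kV^{-k}\le1/(V-1)\), so Cauchy's inequality gives
\[
|h(Z)|^2(V-1)_+\le\sum_k\Lambda^{2k}V^k\bigl|g_k(\sqrt{s_k}\,Z)\bigr|^2.
\]
Apply H\"older's inequality with exponents \(1/s_k\) and \(1/(k\delta)\) to the \(k\)-th term. Using \(\eta/\delta=\tau\), \eqref{hyper}, \eqref{hnorm} and \eqref{small}, we obtain
\[
\E\Bigl[V^k\bigl|g_k(\sqrt{s_k}\,Z)\bigr|^2\Bigr]\le\|g_k\|^2\Bigl(\frac{\E|h(Z)|^{2\tau}}{r^{2\tau}}\Bigr)^{k\delta}\le\|g_k\|^2\Bigl(\frac c{r^2}\Bigr)^{k\eta}\le\frac{\|g_k\|^2}{\Lambda^k}.
\]
Thus the expectation in \eqref{step1} does not exceed the left side of \eqref{gnorm}, and
\[
\Psi_Y(\tau)\le\tau^{2+\varepsilon}\tau^{\varepsilon-3}c=\tau^{-\gamma}c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_vec}]
As in the proof of Theorem \ref{thm_main}, inequality \eqref{hold1} and Proposition \ref{prop_vec} show that the first assumption implies the second. Under the second, all Laplace transforms are finite, and the claim follows from \eqref{hold2} and Proposition \ref{prop_vec} with \(Y=S_{n;k}\) and \(\tau=(1-\sigma_k^2)^{-1}\). For identically distributed summands it reads
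\[
\chi^2(S_n,\N)\le(1-1/n)^\gamma\chi^2(S_{n-1},\N),
\]
and induction on \(n\) gives the last assertion.
\end{proof}

\subsection{Restrictions on the constants}

In both examples \(d=1\) and the summands are identically distributed.

\begin{exm}\label{exm_fail}
For \(t>0\) let \(g(v)=e^{v-t^2/2}-1-v-(v^2-t^2)/2\), so that \(g(tx)=\sum_{k\ge3}t^kH_k(x)/k!\). Put
\[
u(v)=1+\lambda g(v)+\lambda'g(-v).
\]
If \(u\ge0\), then \(u(tx)\varphi(x)\) is the density of a standardized variable \(X_1\) with \(\E H_k(X_1)=t^ke_k\). Here \(e_0=1\), \(e_1=e_2=0\), and \(e_k=\lambda+(-1)^k\lambda'\) for \(k\ge3\). By Lemma \ref{lem_barg} and \eqref{bm},
\begin{align}
\chi^2(X_1,\N)&=(\lambda+\lambda')^2\Bigl(\cosh t^2-1-\frac{t^4}2\Bigr)+(\lambda-\lambda')^2(\sinh t^2-t^2),\label{ex1}\\
\chi^2(S_2,\N)&=\sum_{m\ge3}\frac{(t^2/2)^m}{m!}\Bigl(\sum_{k=0}^m\binom mke_ke_{m-k}\Bigr)^2.\label{ex2}
\end{align}
For \(t^2=5\), \(\lambda=0.083\), \(\lambda'=0.006\) we have \(u>0\) and
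\[
\chi^2(X_1,\N)<0.892<0.897<\chi^2(S_2,\N).
\]
For \(t^2=7\), \(\lambda=\lambda'=0.0305\) we have \(u>0\), the variable \(X_1\) is symmetric, and
\[
\chi^2(X_1,\N)<1.946<1.97<\chi^2(S_2,\N).
\]
These claims are checked in Appendix \ref{app_ex}. By \citet[Corollary 2.13]{zach}, a standardized variable satisfies \eqref{subg} if its distance is below \(0.96\), or below \(1.97\) in the symmetric case. So \(\chi^2(S_n,\N)\to0\) for both choices.
\end{exm}

\begin{exm}\label{exm_gamma}
For large \(R\) let \(u_R(x)=(H_3(x)-\kappa_Rx)\mathbf 1_{\{|x|\le R\}}\), with \(\kappa_R\) chosen so that \(\int xu_R\varphi=0\). The function \(u_R\) is odd, \(\sup|u_R|=O(R^3)\), and \(\|u_R-H_3\|_{L^2(\varphi)}=O(e^{-R})\). Hence \((1+R^{-4}u_R)\varphi\) is the density of a standardized variable \(X_1\) with
\[
a_3=\sqrt6\,R^{-4}+O(e^{-R}),\qquad\sum_{k>3}a_k^2=O(e^{-2R}).
\]
By \eqref{bm}, \(b_3^2=a_3^2/2\) and \(b_6=a_6/4+\sqrt{5/16}\,a_3^2\). Therefore
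\[
\chi^2(S_2,\N)-\tfrac12\chi^2(X_1,\N)\ge\tfrac5{16}a_3^4-O(e^{-R})>0
\]
for large \(R\), although \(\chi^2(X_1,\N)\to0\) as \(R\to\infty\). So Theorem \ref{thm_vec} does not extend to \(\gamma=1\) with any positive constant in place of \(\rho_\gamma\).
\end{exm}

\appendix
\section{Appendix: Numerical estimates}

\subsection{The inequality \(M_m\le1\)}\label{app_M}

We use the notation \eqref{weights} and the fact that \(B(m,k)\) decreases in \(m\) for \(m\ge2k\).

\emph{General case.} Here \(\alpha_3=1/2\), \(\alpha_4=1/4\), \(\alpha_k=1/5\) for \(k\ge5\), and \(\beta_{kl}=1.46-\alpha_k-\alpha_l\). We have \(M_3=M_4=1\), \(M_5=5/8\), and
\begin{gather*}
M_6=\frac5{16}+\frac{20}{64\cdot0.46}<0.992,\qquad M_7=\frac5{32}+\frac{70}{128\cdot0.71}<0.927,\\
M_8=\frac5{64}+\frac{112}{256\cdot0.76}+\frac{70}{256\cdot0.96}<0.939.
\end{gather*}
For \(k+l=m\ge9\), the weight \(\beta_{kl}\) equals \(0.76\), \(1.01\) or \(1.06\) according as \(\min\{k,l\}\) is \(3\), \(4\) or larger. Also
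\[
\sum_{k=3}^{m-3}\binom mk=2^m-2\Bigl(1+m+\binom m2\Bigr)\le2^m-92.
\]
Since \(\frac2{0.76}-\frac2{1.06}<0.75\), \(\frac2{1.01}-\frac2{1.06}<0.1\) and \(20-\frac{92}{1.06}<-66\), it follows that
\[
M_m\le\frac1{1.06}+2^{-m}\Bigl(0.75\binom m3+0.1\binom m4-66\Bigr).
\]
The first term is less than \(0.944\). For \(m=9,10,11\) the second is less than \(0.019\), \(0.044\), \(0.045\) respectively. For \(m\ge12\) it is at most \(0.75B(12,3)+0.1B(12,4)<0.053\).

\emph{Symmetric case.} Here \(\alpha_4=1/4\) and \(\alpha_k=1/16\) for \(k\ge6\). Thus \(\beta_{44}=0.384\), while \(\beta_{4l}=0.459\) and \(\beta_{kl}=0.534\) for \(k,l\ge6\). We have \(M_4=M_6=1\) and
\[
M_8=\frac14+\frac{70}{256\cdot0.384}<0.963.
\]
For even \(m\ge10\), the sum of \(\binom mk\) over even \(k\) with \(4\le k\le m-4\) equals \(2^{m-1}-2\bigl(1+\binom m2\bigr)\le2^{m-1}-92\). Since \(\frac2{0.459}-\frac2{0.534}<0.62\) and \(64-\frac{92}{0.534}<-108\), we get
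\[
M_m\le\frac1{1.068}+2^{-m}\Bigl(0.62\binom m4-108\Bigr).
\]
The first term is less than \(0.937\). For \(m=10,12\) the second is less than \(0.022\), \(0.049\) respectively. For \(m\ge14\) it is at most \(0.62B(14,4)<0.038\).

\subsection{Verification of Example \ref{exm_fail}}\label{app_ex}

For the first choice of parameters,
\[
u(v)=1.1335-0.077v-0.0445v^2+0.083e^{v-2.5}+0.006e^{-v-2.5}.
\]
The quadratic part is concave and positive at \(v=-5.9\) and \(v=4\), so \(u>0\) between these points. On each of the half-lines \(v\ge4\) and \(v\le-5.9\) we have \(u''\ge0.09\). Hence \(u\ge u(v_0)-u'(v_0)^2/0.18\) on such a half-line, for any of its points \(v_0\). Positivity now follows from
\[
u(4)>0.48,\quad|u'(4)|<0.07,\qquad u(-7)>0.03,\quad|u'(-7)|<0.01.
\]
Formula \eqref{ex1} gives \(\chi^2(X_1,\N)=0.8911\ldots\) The terms of \eqref{ex2} with \(m=3,4,\ldots,20\), multiplied by \(10^4\), are at least
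\begin{gather*}
617,\ 515,\ 193,\ 298,\ 486,\ 738,\ 966,\ 1083,\ 1051,\\
930,\ 724,\ 536,\ 354,\ 227,\ 131,\ 74,\ 38,\ 19.
\end{gather*}
These numbers add up to \(8980\).

For the second choice,
\[
u(v)=1.1525-0.0305v^2+0.061e^{-3.5}\cosh v.
\]
The quadratic part is positive for \(|v|\le6\). Moreover \(u\) is even, \(u'(6)>0\), and \(u''>0\) for \(v\ge6\). So \(u>0\) everywhere. Formula \eqref{ex1} gives \(\chi^2(X_1,\N)=1.9454\ldots\) The terms of \eqref{ex2} with \(m=4,6,\ldots,22\), multiplied by \(10^3\), are at least
\[
93,\ 38,\ 81,\ 215,\ 370,\ 425,\ 355,\ 229,\ 118,\ 50.
\]
These numbers add up to \(1974\).

\end{document}
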